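# On Approximate Opacity under Random Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate opacity, introduced by Yin and Zamani, models an imprecise intruder by a threshold $\delta$ below which outputs cannot be told apart. Random noise behaves differently, because it can be averaged out. In this paper, we ask when the secret of a nondeterministic metric system survives every statistical test on independent noisy readings. We call this property statistical opacity; for a noiseless sensor it is approximate opacity. For finite systems and additive noise of any distribution, we prove that it is equivalent to the boundedness of a cost built from a table with entries $0$, $1$ and $\infty$. Given this table, it is decidable in polynomial space. For $\delta=0$, we classify all memoryless sensors on a finite output set that have at least two reading distributions. Verification is PSPACE-complete if no reading distribution is a mixture of the others, and undecidable otherwise. We also bound the number of readings needed to reach error $\alpha$ on an $n$-state system that is not statistically opaque. It is $O(\log(1/\alpha))$ for Gaussian noise. In the worst case, the exponent of $\log(1/\alpha)$ is $\Theta(n)$ for bounded additive noise, and $2^{\Theta(n)}$ when one output coordinate is read exactly and another with Gaussian noise.

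## 1. Introduction

### 1.1 Motivations

The outputs of a cyber-physical system are often physical signals, and an eavesdropper measures them imperfectly. Yin and Zamani [YZ19] built this fact into the definition of opacity. Their $\delta$-approximate opacity requires every secret run to have a non-secret counterpart whose outputs stay within distance $\delta$. They motivate the threshold by limited measurement precision and by measurement noise.

These two sources of error differ. A systematic error persists however long the intruder watches, while independent errors cancel. A system may be $0.1$-approximately opaque and still lose its secret to an unbiased sensor with standard deviation $100$. Conversely, a system may fail to be $\delta$-approximately opaque because of a single reading, from which a noisy sensor learns almost nothing.

This raises a question: *which secrets does measurement noise actually protect?* The inputs in the model of [YZ19] are hidden and have no probability distribution. The intruder must therefore rule out exponentially many non-secret runs at once. Each may deviate from the secret run at different instants and in different directions, so it is not clear what should be averaged.

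### 1.2 Our Contributions

We keep the systems and the three types of secrets of [YZ19], and we add a memoryless sensor. A system is *statistically $\delta$-opaque* if the error of tests for its secret runs is bounded away from zero. The parameter $\delta$ now bounds the systematic error alone. For finite systems and each of the three types, we obtain the following results.

1. For additive noise with an arbitrary distribution, statistical opacity is equivalent to a combinatorial condition (Theorem 4.6). The distribution enters only through a three-valued table on pairs of states. For noise with a positive density, the condition is $\delta$-approximate opacity with at most $5n^3$ exceptional instants, where $n$ is the number of states (Corollary 4.8).

2. For $\delta=0$ and a finite output set, we determine exactly which sensors make verification decidable (Theorem 5.1). For example, take at least three real output values and Gaussian noise. Verification is PSPACE-complete if the reading is quantized to three levels, and undecidable if it is quantized to two.

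3. For additive noise, whenever statistical opacity fails, error $\alpha$ is reached after polylogarithmically many readings. We determine the worst-case order of the exponent for three kinds of noise (Theorems 6.1 and 6.2). With one exact and one Gaussian coordinate, even error $10^{-3}$ can require doubly exponentially many readings in $n$.

For additive noise and initial-state secrets, we also show that the simulation relations of [YZ19] preserve statistical opacity. This connects the results to control systems.

### 1.3 Related Works

Approximate opacity has been extended to stochastic control systems in [LYDZ24]. There the plant is random, and one bounds the probability that a run has no $\delta$-close non-secret counterpart within a fixed horizon. Other probabilistic measures of opacity appear in [SH14, BMS15].

The closest notions to ours are probabilistic system opacity [KH18] and the distinguishability of hidden Markov chains [KS16]. Both ask whether a classification error can be driven to zero, but each hypothesis is a single known stochastic process. Our non-secret hypothesis ranges over all runs of a nondeterministic system.

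Trace refinement of labelled Markov decision processes is undecidable [FKS20]. That result takes probabilistic transitions as part of the input. Our undecidability result has no probabilistic transitions, holds for each fixed redundant sensor, and has a matching converse. The notion of a redundant channel comes from information theory [WNI03].

Two established sets of techniques are used. The first is the limitedness theory of distance automata [Has82, Leu91, Sim94, Kir05]. The stabilization algebra, its height bound and the polynomial-space search in our Appendix are adapted from these works. Our lower-bound systems build on Simon's automata with cost of order $T^{1/h}$ on words of length $T$ [Sim90b]. The second consists of scan tests and second-moment bounds for structured signals [ABDL10]. The new link between them is Proposition 4.5(iii), which turns unbounded cost into deviations dense enough to be detected. The pumping argument for Proposition 4.7 is in the spirit of those used for testing and repairing regular languages [AKNS01, BPR13, BFM25].

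### 1.4 Organization

Section 2 fixes the models, and Section 3 defines statistical opacity. Section 4 treats its verification. Section 5 classifies sensors, and Section 6 bounds the observation time. Section 7 concerns abstractions of control systems, and Section 8 concludes. Two combinatorial proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the infinity norm, $|w|$ for the length of a word, and $\operatorname{conv}$ for the convex hull. Intervals of instants are nonempty. Constants in bounds on run lengths may depend on the system, the sensor and $\delta$. We use two standard facts.

**(F1)** A sum of $N$ independent random variables with values in $[-G,G]$ exceeds its mean by at least $a\ge0$ with probability at most $\exp(-a^2/(2NG^2))$. The same bound holds below the mean [Hoe63].

**(F2)** Let $P,P_1,\dots,P_N$ be probability measures with $P\notin\operatorname{conv}\{P_1,\dots,P_N\}$. Then some bounded measurable function has mean $0$ under $P$ and mean at least $1$ under every $P_i$. This is hyperplane separation in the finite-dimensional span of the measures, whose dual is spanned by the maps $\mu\mapsto\mu(A)$.

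### 2.2 System and Sensor Models

As in [YZ19], a *metric system* is a tuple $S=(X,X_0,X_S,U,\to,Y,H)$. It consists of states, initial states, secret states, inputs, a transition relation, an output set with a metric $\mathbf d$, and an output map $H:X\to Y$. It is *finite* if $X$ and $U$ are finite, and then $n=|X|$.

Inputs are hidden, so we write $x\to x'$ if some input leads from $x$ to $x'$. A *run* is a path $x_0\dots x_m$ with $x_0\in X_0$. Its *length* is $m+1$.

**Definition 2.1.** A *sensor* is a family $W=(W_y)_{y\in Y}$ of probability measures on a measurable space $Z$ of readings. It is

- *additive* if $Y=Z=\mathbb R^p$, $\mathbf d$ is induced by $\|\cdot\|$, and $W_y$ is the law of $y+\omega$ for a fixed random vector $\omega$;
- *redundant* if some $W_y$ is a convex combination of finitely many measures $W_{y'}\ne W_y$;
- *admissible* if it is additive, or if $Y$ is finite and it is not redundant.

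We assume no density and no moments for $\omega$. Readings at different instants are independent. Thus a word $y=y_0\dots y_m$ over $Y$ produces the law $W_y=W_{y_0}\otimes\dots\otimes W_{y_m}$. We write $\mathbb E_y$ for the corresponding expectation.

## 3. Approximate and Statistical Opacity

### 3.1 Approximate Opacity

A *secret run* is a pair $\rho=(x_0\dots x_m,k)$ consisting of a run and an instant with $x_k\in X_S$. For the initial-state type we require $k=0$, and for the current-state type $k=m$. For the infinite-step type, $k$ is arbitrary. One of these types is fixed throughout. Put $H(\rho)=H(x_0)\dots H(x_m)$. A *decoy* of $\rho$ is a run $x'_0\dots x'_m$ with $x'_k\notin X_S$.

**Definition 3.1** ([YZ19]). System $S$ is *$\delta$-approximately opaque* if every secret run has a decoy with $\mathbf d(H(x_t),H(x'_t))\le\delta$ for all $t$.

### 3.2 Statistical Opacity

Let $\mathcal B(x)=\{y\in Y:\mathbf d(y,H(x))\le\delta\}$. A *decoy signal* of $\rho$ is a word $y_0\dots y_m$ such that, for some decoy, $y_t\in\mathcal B(x'_t)$ for all $t$. A *test* is a measurable map $\varphi:Z^{m+1}\to[0,1]$. It gives the probability that the intruder raises an alarm, declaring the state at instant $k$ secret.

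**Definition 3.2.** The *risk* of a secret run is
$$
\operatorname{risk}_\delta(\rho)=\inf_\varphi\Big(\mathbb E_{H(\rho)}[1-\varphi]+\sup_y\mathbb E_y[\varphi]\Big),
$$
where $y$ ranges over the decoy signals of $\rho$ and $\sup\varnothing=0$. Let $R_\delta(S)\in[0,1]$ be the infimum of the risks of all secret runs, or $1$ if there are none. System $S$ is *statistically $\delta$-opaque* if $R_\delta(S)>0$.

As in Definition 3.1, one bad secret run counts against the system. The intruder can choose that run and its test offline, from the model. If $R_\delta(S)=0$, there are tests that almost always fire on some secret run and almost never fire on any non-secret run, even under systematic errors of size $\delta$.

**Remark 3.3.** Suppose that $W_y$ is the point mass at $y$. The risk is $1$ if $H(\rho)$ is a decoy signal. Otherwise the indicator of $\{H(\rho)\}$ makes it $0$. Hence Definition 3.2 reduces to Definition 3.1.

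**Example 3.4.** Take two initial states with self-loops, a secret one with output $0$ and a non-secret one with output $0.1$. Let $\delta<0.1$. Under Gaussian noise of any variance, the sample mean shows that $R_\delta=0$. Now replace the self-loops by transitions to a common absorbing non-secret state. The system is still not $\delta$-approximately opaque. It is statistically $\delta$-opaque, because only the first reading is informative.

## 4. Verification of Statistical Opacity for Finite Systems

In this section $S$ is finite.

### 4.1 Costs and Tests

**Definition 4.1.** For $x,x'\in X$, let

- $c(x,x')=0$ if $W_{H(x)}=W_y$ for some $y\in\mathcal B(x')$;
- $c(x,x')=\infty$ if some measurable set $A$ has $W_{H(x)}(A)=1$ and $W_y(A)=0$ for all $y\in\mathcal B(x')$;
- $c(x,x')=1$ otherwise.

The *cost* of a decoy is $\sum_t c(x_t,x'_t)$. We write $\operatorname{cost}(\rho)$ for the least cost of a decoy of $\rho$, or $\infty$ if there is none.

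For example, let $D=\|H(x)-H(x')\|$. For additive noise with a positive density, $c$ is $0$ if $D\le\delta$ and $1$ otherwise. For noise uniform on $[-b,b]^p$, it is $0$ if $D\le\delta$, $1$ if $\delta<D<\delta+2b$, and $\infty$ otherwise.

We first show that a cheap decoy defeats every test.

**Lemma 4.2.** *For every sensor there is $\theta\in(0,1)$ such that $\operatorname{risk}_\delta(\rho)\ge\frac12\theta^{\operatorname{cost}(\rho)}$ for all secret runs of finite cost.*

*Proof.* We can choose $\theta$ so that, whenever $c(x,x')=1$,
$$
W_{H(x)}(A)\ge1-\theta\quad\Longrightarrow\quad W_y(A)\ge\theta\ \text{ for some }y\in\mathcal B(x').\tag{4.1}
$$
Otherwise, for one such pair, there would be sets $A_j$ with $W_{H(x)}(A_j)\ge1-2^{-j}$ and $W_y(A_j)<2^{-j}$ for all $y\in\mathcal B(x')$. By the Borel–Cantelli lemma, $\limsup_jA_j$ would witness $c(x,x')=\infty$.

Fix a decoy of cost $K$. At each instant of cost $0$, choose $y_t\in\mathcal B(x'_t)$ with $W_{y_t}=W_{H(x_t)}$, and integrate that reading out of the test. A test on $K$ readings remains. Let $\mathbb E$ denote expectation under the secret run. It suffices to prove that $\mathbb E[1-\varphi]\le\theta^K/2$ implies $\mathbb E_y[\varphi]\ge\theta^K/2$ for some choice of the remaining $y_t\in\mathcal B(x'_t)$.

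We use induction on $K$. For $K=0$ the test is a constant of at least $1/2$. For $K\ge1$, let $t$ be the first remaining instant and put
$$
A=\{z:\mathbb E[1-\varphi(z,\cdot)]\le\theta^{K-1}/2\}.
$$
Markov's inequality gives $W_{H(x_t)}(A)\ge1-\theta$. By (4.1), choose $y_t$ with $W_{y_t}(A)\ge\theta$. Average $\varphi(z,\cdot)$ over $W_{y_t}$ conditioned on $A$. The resulting test $\varphi'$ satisfies $\mathbb E[1-\varphi']\le\theta^{K-1}/2$. By induction, some choice of the other letters gives $\varphi'$ mean at least $\theta^{K-1}/2$. Hence $\mathbb E_y[\varphi]\ge\theta^K/2$. ∎

For the converse, we need a statistic on which deviations in different directions cannot cancel.

**Lemma 4.3.** *Let $W$ be admissible. There are $G>0$ and measurable maps $g_x:Z\to[-G,G]$ such that*
$$
\mathbb E_{H(x)}[g_x]=0,\qquad \mathbb E_y[g_x]\ge\min\{c(x,x'),1\}
$$
*for all $x,x'\in X$ and $y\in\mathcal B(x')$.*

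*Proof.* If $Y$ is finite and $W$ is not redundant, apply (F2) to $W_{H(x)}$ and the measures $W_y$ different from it.

Let $W$ be additive, and put $\chi_j(s)=\mathbb E[\exp(\mathrm is\omega_j)]$. Choose $s>0$ so small that every $\chi_j(s)$ is nonzero and $s\|y-H(x)\|\le\pi$ for all $x,x'$ and $y\in\mathcal B(x')$. Define the bounded function
$$
g_x(z)=\sum_{j=1}^p\Big(1-\operatorname{Re}\frac{\exp(\mathrm is(z_j-H(x)_j))}{\chi_j(s)}\Big).
$$
Then
$$
\mathbb E_y[g_x]=\sum_{j=1}^p\big(1-\cos(s(y_j-H(x)_j))\big)\ge1-\cos(s\|y-H(x)\|).
$$
This mean is nonnegative and vanishes at $y=H(x)$. If $c(x,x')\ne0$, then $H(x)$ lies outside the closed ball $\mathcal B(x')$, so the mean is bounded away from zero on that ball. Multiplying by a constant finishes the proof. ∎

A large cost does not by itself make these statistics useful, since the deviations may be scattered over a very long run. Call a secret run *$\kappa$-exposed* if, for every decoy of finite cost, there is an interval $I$ with
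$$
\sum_{t\in I}c(x_t,x'_t)\ge\sqrt{\kappa|I|}.
$$

**Lemma 4.4.** *Let $W$ be admissible. A $\kappa$-exposed secret run of length $T$ has risk at most $(T^2+1)\exp(-\kappa/(8G^2))$.*

*Proof.* For each $x$, intersect the sets that witness the infinite entries $c(x,x')$. This gives a set $A_x$ with $W_{H(x)}(A_x)=1$. Raise the alarm exactly when $z_t\in A_{x_t}$ for all $t$ and
$$
\sum_{t\in I}g_{x_t}(z_t)<\tfrac12\sqrt{\kappa|I|}\qquad\text{for every interval }I.
$$
Under the secret run all these sums have mean zero. By (F1) and a union bound, the alarm fails with probability at most $T^2\exp(-\kappa/(8G^2))$.

Now consider a decoy signal. If its decoy has infinite cost, the alarm has probability zero. Otherwise, by Lemma 4.3, the sum over some interval $I$ has mean at least $\sqrt{\kappa|I|}$. By (F1), the alarm has probability at most $\exp(-\kappa/(8G^2))$. ∎

### 4.2 Characterization and Verification

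The next result supplies exposed runs of polynomial length.

**Proposition 4.5.** *Let $c:X\times X\to\{0,1,\infty\}$ be any table.*

*(i) Whether $\operatorname{cost}(\rho)$ is bounded over all secret runs is decidable in polynomial space.*

*If it is not bounded, then for every integer $\kappa\ge1$ there are*

*(ii) a secret run of length $O(\kappa^n)$ with cost at least $\kappa$;*

*(iii) a $\kappa$-exposed secret run of length $O(\kappa^{2^n-1})$.*

*Proof.* See the Appendix. ∎

**Theorem 4.6.** *Let $S$ be a finite metric system, $W$ an admissible sensor and $\delta\ge0$. Then $S$ is statistically $\delta$-opaque if and only if $\sup_\rho\operatorname{cost}(\rho)<\infty$. Given $S$ and the table $c$, this is decidable in polynomial space.*

*Proof.* If the cost is bounded, Lemma 4.2 gives $R_\delta(S)>0$. Otherwise, apply Lemma 4.4 to the runs of Proposition 4.5(iii). Their length is polynomial in $\kappa$, so their risk tends to zero. The last claim is Proposition 4.5(i). ∎

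When the table has no infinite entries, the cost is either small or grows linearly.

**Proposition 4.7.** *Suppose that $c$ takes values in $\{0,1\}$ and that some secret run has cost greater than $5n^3$. Then for every $N\ge1$ there is a secret run of length $O(N)$ with cost at least $N$.*

*Proof.* See the Appendix. ∎

**Corollary 4.8.** *Let the noise be additive with a positive density. A finite system is statistically $\delta$-opaque if and only if every secret run has a decoy whose output is $\delta$-close at all but at most $5n^3$ instants.*

*For Gaussian noise with covariance $\sigma^2I$, either $R_\delta(S)=0$ for every $\sigma>0$, or*
$$
R_\delta(S)\ge1-D_2\,n^{3/2}/\sigma\qquad\text{for every }\sigma>0,
$$
*where $D_2$ is the Euclidean diameter of $H(X)$.*

*Proof.* The first claim follows from Theorem 4.6 and Proposition 4.7. If its condition holds, every $H(\rho)$ is within Euclidean distance $D_2\sqrt{5n^3}$ of a decoy signal. Two Gaussian laws with covariance $\sigma^2I$ and means at distance $a$ have total variation distance at most $a/(\sigma\sqrt{2\pi})$. The risk is at least one minus that distance, and $5<2\pi$. ∎

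Thus increasing Gaussian noise either makes a finite system almost perfectly secure or never secures it.

## 5. A Dichotomy for Sensors

We now show that redundancy is exactly what makes verification impossible.

**Theorem 5.1.** *Fix a sensor $W$ on a finite set $Y$ with at least two distinct measures $W_y$. Consider the problem of deciding whether a finite system with output set $Y$ is statistically $0$-opaque.*

*(i) If $W$ is not redundant, the problem is PSPACE-complete.*

*(ii) If $W$ is redundant, the problem is undecidable, even under the promise that $R_0(S)\in\{0,1\}$.*

Both lower bounds use the following construction.

**Lemma 5.2.** *Let $\Gamma\subseteq Y$ be finite. Suppose that it contains two letters $0,1$ such that $W_\beta\notin\operatorname{conv}\{W_\gamma:\gamma\in\Gamma\setminus\{\beta\}\}$ for $\beta=0,1$. From nondeterministic automata for nonempty languages $L_S,L_N\subseteq\Gamma^+$, one can construct in polynomial time a finite system with $R_0=1$ if*
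$$
W_w\in\operatorname{conv}\{W_v:v\in L_N,\ |v|=|w|\}\qquad\text{for every }w\in L_S,\tag{5.1}
$$
*and with $R_0=0$ otherwise.*

*Proof.* Put $\operatorname{enc}(w_1\dots w_m)=0w_1\,0w_2\cdots0w_m\,11$. For $L\in\{L_S,L_N\}$, take a trim automaton for $11\operatorname{enc}(L)^+$. Turn its transitions into states, with their labels as outputs. The output runs of the resulting system are the nonempty prefixes of words in that language. Let $S$ be the disjoint union of the two systems, and let the secret states be all states of the first. The three types of opacity coincide on $S$.

Suppose that (5.1) holds. Given a secret run, replace each encoded word independently by a random word of $L_N$, using the weights in (5.1). This expresses the law of the secret readings as a mixture of laws of decoys. Hence every test has total error at least $1$.

Suppose that (5.1) fails for $w$, and let $b=11\operatorname{enc}(w)$. Let $F$ consist of the factors of length $|b|$ that start at an even instant in words of $11\operatorname{enc}(L_N)^+$. We claim that $W_b\notin\operatorname{conv}\{W_f:f\in F\}$.

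Otherwise, take the marginal at each position of $b$ that does not carry a letter of $w$. By the hypothesis on $0$ and $1$, every $f$ of positive weight agrees with $b$ there. Hence $f=11\operatorname{enc}(v)$ for some $v\in L_N$ of length $|w|$. The joint marginal at the remaining positions then gives (5.1) for $w$, a contradiction.

By (F2), some bounded $g$ has mean $0$ under $W_b$ and mean at least $1$ under every $W_f$. The secret output run $11\operatorname{enc}(w)^{2N}$ contains $N$ disjoint copies of $b$ that start at even instants. Raise the alarm if the average of $g$ over these windows is below $1/2$. By (F1), both errors tend to zero as $N\to\infty$, uniformly over decoys. ∎

*Proof of Theorem 5.1.* (i) The table $c$ is obtained from a fixed table on $Y\times Y$, so Theorem 4.6 gives membership in PSPACE. For hardness, take $\Gamma=\{0,1\}$ with $W_0\ne W_1$, and $L_S=\Gamma^+$. The products $W_v$ of a given length are linearly independent. Hence (5.1) says that $L_N=\Gamma^+$, which is PSPACE-hard to decide [MS72].

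(ii) The proof has three steps.

*Step 1: mixtures as fractional tilings.* By Carathéodory's theorem, there are outputs $\Gamma=\{0,\dots,r-1,\star\}$ with
$$
W_\star=\sum_{i=0}^{r-1}\lambda_iW_i,\qquad r\ge2,\quad\lambda_i>0,
$$
where $W_0,\dots,W_{r-1}$ are affinely independent. As they have total mass one, they are linearly independent. In particular, $\Gamma$ satisfies the hypothesis of Lemma 5.2.

Say that $v\in\Gamma^N$ *covers* $u\in\{0,\dots,r-1\}^N$ if the two words agree wherever $v$ is not $\star$. Put $\lambda(v)=\prod_{t:v_t\ne\star}\lambda_{v_t}$. Then
$$
\lambda(v)W_v=\sum_{u\text{ covered by }v}\lambda(u)W_u,
$$
and the $W_u$ are linearly independent. Comparing coefficients shows that $W_{\star^N}\in\operatorname{conv}\{W_v:v\in L_N\cap\Gamma^N\}$ if and only if there are numbers $\tau_v\ge0$ with
$$
\sum_{v\in L_N\text{ covering }u}\tau_v=1\qquad\text{for all }u\in\{0,\dots,r-1\}^N.\tag{5.2}
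$$
The mixture weights are $\tau_v\lambda(v)$. Condition (5.2) does not involve the $\lambda_i$.

*Step 2: computations as paths in a cube.* Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape. It is undecidable whether $M$ visits every cell, since any machine can be modified to visit a new cell after each simulated step.

For $m\ge2$, encode configurations on the first $m$ cells with $\ell$ bits per cell. Call a configuration *final* if the head is on cell $m$. Make each non-final configuration *adjacent* to its successor, if it has one, and conversely. By determinism, two adjacent configurations either both lead to a final one or both fail to. So the initial configuration $a_0$ is connected to a final one exactly when $M$ reaches cell $m$.

Define a graph $\mathcal G_m$ on triples $(a,b,i)\in\{0,1\}^{\ell m}\times\{0,1\}^{\ell m}\times\{0,1\}$, written with $a$ and $b$ interleaved. Each edge flips one bit:

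- any bit of $b$, if $i=0$;
- any bit of $a$, if $i=1$;
- the bit $i$, if $a$ and $b$ are equal or adjacent.

The *content* of a vertex is $a$ if $i=0$, and $b$ if $i=1$. Vertices with the same content are connected. Two distinct contents are joined by an edge exactly when they are adjacent. Let $s=(a_0,a_0,0)$, and call a vertex a *target* if its content is final. Then $s$ is connected to a target exactly when $M$ reaches cell $m$.

*Step 3: paths as tilings.* Append a bit $j$, so that words have length $N=2\ell m+2$. Write an edge of the binary cube as the word with $\star$ at the flipped position. Let $L_N$ contain, for every $m\ge2$:

- the edges $\{(v,j),(v',j)\}$ with $vv'$ an edge of $\mathcal G_m$, and the edges $\{(v,0),(v,1)\}$, omitting every edge that contains $(s,1)$;
- the word $(s,1)$, and the words $(v,0),(v,1)$ for every target $v$;
- every word in $\{0,\dots,r-1\}^N$ that is not binary.

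A finite automaton can check the successor relation on interleaved configurations. Hence $L_N$ is regular, and an automaton for it is computable from $M$. Let $L_S=\{\star^{2\ell m+2}:m\ge2\}$.

Suppose that $s=v_0,v_1,\dots,v_q$ is a simple path to a target. Select the edges $\{(v_i,i\bmod2),(v_{i+1},i\bmod2)\}$ for $0\le i<q$. Select the word $(s,1)$, the uncovered copy of $v_q$, and the edges $\{(v,0),(v,1)\}$ for all $v$ off the path. Every binary word is now covered exactly once. A non-binary word is covered by at most one selected edge, because the star must be at its only non-binary position. Selecting the uncovered non-binary words gives a solution of (5.2).

Suppose instead that the component $C$ of $s$ contains no target. Let $C'=(C\times\{0,1\})\setminus\{(s,1)\}$. It has different numbers of words of even and odd parity. Every word of $L_N$ that covers an element of $C'$ is an edge, and covers exactly one even and one odd element of $C'$. Summing (5.2) over the two parity classes gives a contradiction.

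Thus (5.1) holds exactly when $M$ visits every cell, and Lemma 5.2 completes the proof. ∎

The hardness proof in (i) also applies to every additive sensor, since distinct translates of a probability measure are distinct.

**Example 5.3.** Let $Y\subset\mathbb R$ be finite with at least three elements. Let $\omega$ be standard Gaussian, with distribution function $\Phi$. A sensor that reports the sign of $y+\omega$ has at least three distinct Bernoulli laws. It is redundant, so verification is undecidable.

Now let the sensor report which of $(-\infty,a]$, $(a,b]$ and $(b,\infty)$ contains $y+\omega$, where $a<b$. Its laws correspond to points of the curve $y\mapsto(\Phi(a-y),\Phi(y-b))$. The slope $-\exp\big((b-a)y-(b^2-a^2)/2\big)$ is strictly monotone, so the curve is strictly convex. This sensor is not redundant, and verification is PSPACE-complete.

## 6. Observation Time

Suppose that $R_\delta(S)=0$. Let $T(\alpha)$ be the least length of a secret run with risk at most $\alpha$. We study its growth as $\alpha\to0$.

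**Theorem 6.1.** *Let $S$ be finite with $n$ states, $W$ admissible and $R_\delta(S)=0$.*

*(i) If $c$ has no infinite entry, as for additive noise with a positive density, then $T(\alpha)=O(\log(1/\alpha))$.*

*(ii) If the noise is additive and bounded, then $T(\alpha)=O(\log^n(1/\alpha))$.*

*(iii) In every case, $T(\alpha)=O(\log^{2^n-1}(1/\alpha))$.*

*Proof.* By Theorem 4.6 the cost is unbounded. For (iii), use Proposition 4.5(iii) and Lemma 4.4, with $\kappa$ a sufficiently large multiple of $\log(1/\alpha)$.

For (i), Proposition 4.7 gives runs of length at most $CN$ and cost at least $N$, for a constant $C$. These runs are $(N/C)$-exposed, so Lemma 4.4 applies again.

For (ii), let $\Omega$ be the compact support of $\omega$. Raise the alarm exactly when $z_t\in A_{x_t}\cap(H(x_t)+\Omega)$ for all $t$, with $A_x$ as in Lemma 4.4. The alarm is certain under the secret run, and has probability zero for decoys of infinite cost.

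There is $\gamma>0$ such that $\|y-H(x)\|\ge\gamma$ whenever $c(x,x')=1$ and $y\in\mathcal B(x')$. Each coordinate of $\omega$ is at distance less than $\gamma$ from its maximum over $\Omega$ with positive probability, and likewise for its minimum. Let $\eta$ be the least of these $2p$ probabilities. At an instant of cost $1$, the reading leaves $H(x_t)+\Omega$ with probability at least $\eta$. A run of cost at least $\kappa$ therefore has risk at most $(1-\eta)^\kappa$. Now use Proposition 4.5(ii). ∎

The exponent in (ii) must grow linearly with $n$, and the exponent in (iii) exponentially.

**Theorem 6.2.** *For every $h\ge1$ there is a system $S_h$ with $8h+4$ states and outputs in $\mathbb R^2$ with the following properties. Let $\delta=1$, and let the noise be $(0,\omega)$.*

*(i) If $\omega$ is uniform on $[-1,1]$, then $R_1(S_h)=0$ and $T(\alpha)=\Omega(\log^h(1/\alpha))$.*

*(ii) If $\omega$ is standard Gaussian, then $R_1(S_h)=0$ and, for $0<\alpha<1/4$,*
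$$
T(\alpha)\ge\Big(\frac12\ln\frac1{4\alpha}\Big)^{2^h-1}.
$$

*Proof. The system.* The secret states are $0,\dots,h$, which we call *labels*. Label $i$ has output $(i/h,0)$. Its successors are all the labels, and $h$ is the only initial label.

Each non-secret state has a *guard*: "$\le j$", "$\ge j$" or "any". Its first output coordinate is then $j/h-1$, $j/h+1$ or $0$, respectively. The state is also *free* or *paying*, with second output coordinate $0$ or $2$, respectively. For both noises, $c(i,x')=\infty$ if $i$ violates the guard of $x'$. Otherwise $c(i,x')$ is $0$ for a free state and $1$ for a paying one.

The non-secret states are listed below, with $1\le j\le h$. Only $P_j$ and $F'_j$ are paying. The initial ones are Start and $E_1,\dots,E_h$.

| State | Guard | Successors |
|---|---|---|
| Start | any | Wait, $E_1,\dots,E_h$ |
| Wait | $\le h-1$ | Wait, $E_1,\dots,E_h$ |
| $E_j$ | $\ge j$ | $V_j,C_j,P_j,F_j,F'_j$ |
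| $P_j$ | any | $V_j,C_j,P_j,F_j,F'_j$ |
| $V_j$ | $\le j-2$ | $V_j,C_j,P_j,F_j,F'_j$ |
| $C_j$ | any | $V'_j,P_j,F_j,F'_j$ |
| $V'_j$ | $\le j-2$ | $V'_j,P_j,F_j,F'_j$ |
| $F_j,\ F'_j$ | $\ge j$ | End |
| End | any | End |

No transition joins the secret and non-secret parts, so the three types of opacity coincide.

In a secret run, a *$j$-block* is an interval $(t,t']$ between consecutive instants with labels at least $j$. A $0$-block is a single instant. For $j\ge1$, a $j$-block is partitioned into $(j-1)$-blocks, its *children*.

*The cost is unbounded.* Take the label $h$ followed by two $h$-blocks, in which every block of positive level has $N\ge2$ children. A decoy of finite cost cannot be in Start or Wait at the second occurrence of $h$. So it visits some $E_j$ at an instant $t$ no later than that occurrence, and a full $j$-block $(t,t']$ follows.

The decoy cannot enter $F_j$ or $F'_j$ before $t'$. It meets the $N-1$ labels $j-1$ in $(t,t')$ in state $C_j$ or $P_j$. Any two visits to $C_j$ are separated by a visit to $P_j$. Its cost is therefore at least $(N-2)/2$. By Theorem 4.6, $R_1(S_h)=0$.

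*A family of decoys.* Consider any secret run of length $T$. If $h$ occurs only once, the decoy Start, Wait, Wait, … has cost zero and the risk is $1$. Otherwise, consider only blocks contained in the first $h$-block.

Choose such a $j$-block $J=(t,t']$ with $j\ge1$, and one instant in each child. There is a decoy that satisfies all guards and pays exactly at the chosen instants. It waits, and enters $E_j$ at $t$. It uses $P_j$ at chosen instants before $t'$. At $t'$ it uses $F'_j$ if $t'$ is chosen and $F_j$ otherwise, and then it moves to End. Each maximal stretch of unchosen instants in $(t,t')$ contains at most one label $j-1$ and no larger label. On that stretch the decoy uses $V_j$ until this label occurs, $C_j$ at it, and $V'_j$ afterwards.

*Uniform noise.* Some block of positive level has at most $T^{1/h}$ children, since otherwise the $h$-block would be longer than $T$. Hence the run has cost at most $T^{1/h}$, and Lemma 4.2 gives (i).

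*Gaussian noise.* For a block $J$ of positive level, put $\psi(J)=\sum_{J'}1/|J'|$, where $J'$ ranges over its children. Choose $J$ minimizing $\psi$, and let $\kappa=\psi(J)$. Let $L_j$ be the least length of a $j$-block. Every $j$-block has at least $\kappa L_{j-1}$ children, so $L_j\ge\kappa L_{j-1}^2$. Since $L_0=1$,
$$
T\ge L_h\ge\kappa^{2^h-1}.\tag{6.1}
$$

Choose an instant in each child of $J$, uniformly and independently. Changing the second coordinate of the secret output from $0$ to $1$ at these instants gives a decoy signal. Let $P$ be the law of the readings under the secret run, and $Q$ their law under this random signal. With $z_t$ the second coordinate of a reading, the likelihood ratio satisfies
$$
\Lambda=\frac{dQ}{dP}=\prod_{J'}\frac1{|J'|}\sum_{t\in J'}\exp\big(z_t-\tfrac12\big),\qquad
\mathbb E_P[\Lambda^2]=\prod_{J'}\Big(1+\frac{\mathrm e-1}{|J'|}\Big)\le\exp(2\kappa).
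$$
If a test has total error $a\le1$, the Cauchy–Schwarz inequality gives
$$
1=\mathbb E_Q[\varphi]+\mathbb E_P[\Lambda(1-\varphi)]\le a+\exp(\kappa)\sqrt a\le2\exp(\kappa)\sqrt a.
$$
So risk at most $\alpha$ forces $\kappa\ge\frac12\ln\frac1{4\alpha}$. With (6.1), this proves (ii). ∎

**Remark 6.3.** By the subset construction, a violation of approximate opacity always has a witness of length $2^{O(n)}$. Theorem 6.2(ii) gives $T(10^{-3})\ge2^{2^h-1}$ with $n=8h+4$. Noise that does not prevent disclosure can thus delay it by a further exponential.

## 7. Statistical Opacity of Control Systems

In this section systems may be infinite, the sensor is additive, and secrets are of the initial-state type.

Following [YZ19], write $S_a\preceq_I^\varepsilon S_b$ if there is a relation between the states of $S_a$ and $S_b$ with these properties:

1. Every secret initial state of $S_a$ is related to a secret initial state of $S_b$. Every non-secret initial state of $S_b$ is related to a non-secret initial state of $S_a$.
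2. Related states have outputs within distance $\varepsilon$.
3. For related states, every transition of either is matched by a transition of the other, with related successors.

**Theorem 7.1.** *If $S_a\preceq_I^\varepsilon S_b$, then for every secret run $\rho_a$ of $S_a$ there is a secret run $\rho_b$ of $S_b$ of the same length with $\operatorname{risk}_\delta(\rho_b)\le\operatorname{risk}_{\delta+2\varepsilon}(\rho_a)$. In particular, $R_\delta(S_b)\le R_{\delta+2\varepsilon}(S_a)$.*

*Proof.* The relation gives a secret run $\rho_b$ such that every entry of $\Delta=H_a(\rho_a)-H_b(\rho_b)$ has norm at most $\varepsilon$. It also matches every decoy of $\rho_b$ with a decoy of $\rho_a$, within $\varepsilon$. So if $y$ is a decoy signal of $\rho_b$ for the parameter $\delta$, then $y+\Delta$ is a decoy signal of $\rho_a$ for $\delta+2\varepsilon$.

Given a test $\varphi$ for $\rho_a$, use $z\mapsto\varphi(z+\Delta)$ for $\rho_b$. Because the noise is additive, its total error is at most that of $\varphi$. ∎

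The quantity $R_\delta$ is nondecreasing in $\delta$. Put $\delta^*(S)=\inf\{\delta:R_\delta(S)>0\}$.

**Corollary 7.2.** *Suppose that for every $\varepsilon>0$ there is a finite system $S_\varepsilon$ with $S\preceq_I^\varepsilon S_\varepsilon\preceq_I^\varepsilon S$. Then*
$$
\delta^*(S_\varepsilon)-2\varepsilon\le\delta^*(S)\le\delta^*(S_\varepsilon)+2\varepsilon.
$$
*For each $\delta<\delta^*(S)$, the observation time $T(\alpha)$ of $S$ is bounded by a polynomial in $\log(1/\alpha)$.*

*Proof.* The inequalities follow from Theorem 7.1 in both directions. Choose $\varepsilon$ with $\delta+4\varepsilon<\delta^*(S)$. Then $R_{\delta+2\varepsilon}(S_\varepsilon)\le R_{\delta+4\varepsilon}(S)=0$. Apply Theorem 6.1 to $S_\varepsilon$, and transfer its runs back to $S$ by Theorem 7.1. ∎

Such finite systems are constructed for a class of incrementally input-to-state stable control systems in [YZ19, Section 6].

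## 8. Conclusion

We have characterized the secrets of finite metric systems that survive additive measurement noise. For $\delta=0$ and finite output sets, verification is decidable exactly when the sensor is not redundant. When additive noise fails to protect a secret, the time to disclosure is polylogarithmic in the inverse error, with an exponent that depends strongly on the kind of noise.

Our time bounds describe the worst case over systems, and we have not determined the exponent of a given system. Other open directions are the computation of a positive $R_\delta(S)$ for admissible sensors, and noise that is correlated in time.

## Appendix: Deferred Proofs

### A.1 Proof of Proposition 4.5

Steps 1–3 adapt the limitedness arguments of [Leu91, Sim94, Kir05] to secret runs. Step 4 constructs exposed runs.

**Step 1: the algebra.** Write a secret run as a word over $X\times\{0,1\}$, where the second component marks instant $k$. These words are accepted by an automaton $\mathcal A$ with at most $2n+1$ states. It remembers the last system state and whether the mark has been read.

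Add a vertex $\iota$ to $X$, with $\iota\to q$ for $q\in X_0$ and no incoming transitions. For a letter $\xi=(x,\beta)$, define a matrix on $X\cup\{\iota\}$ by
$$
M_\xi(p,q)=\begin{cases}c(x,q)&\text{if }p\to q,\text{ and }\beta=0\text{ or }q\notin X_S,\\ \infty&\text{otherwise.}\end{cases}
$$
The *weight* of a sequence $q_0,\dots,q_m$ along a word $w_1\dots w_m$ is $\sum_tM_{w_t}(q_{t-1},q_t)$. Let $M_w(p,q)$ be the least weight of such a sequence from $p$ to $q$. Then $\operatorname{cost}(\rho)=\min_qM_\rho(\iota,q)$.

Multiply matrices over $\{0,1,\infty\}$ by $(ab)(p,q)=\min_r\max\{a(p,r),b(r,q)\}$. For an idempotent $e$, define its *stabilization*
$$
e^\sharp(p,q)=\min_{r:\,e(r,r)=0}\max\{e(p,r),e(r,q)\},
$$
with $\min\varnothing=\infty$. Let $\mathcal C$ be the least set of triples such that

- it contains the *generator* $(s,M_\xi,s')$ for each transition $s\xrightarrow{\xi}s'$ of $\mathcal A$;
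- it is closed under the products $(s,a,s')(s',b,s'')=(s,ab,s'')$;
- it contains $(s,e^\sharp,s)$ whenever it contains an idempotent $(s,e,s)$.

Adding a zero for the undefined products makes $\mathcal C$ a finite semigroup. We omit the endpoints when they are clear. A *witness* is a triple from the initial state of $\mathcal A$ to an accepting state with $a(\iota,q)=\infty$ for all $q$.

**Step 2: ranks.** For an idempotent $e$, write $p\sim q$ if $e(p,q)$ and $e(q,p)$ are finite. This is an equivalence relation on $\{p:e(p,p)<\infty\}$. Its number of classes is the *rank* of $e$. Ranks in $\mathcal C$ are at most $n$, because column $\iota$ is always infinite. We need three properties.

(a) The matrix $e^\sharp$ is idempotent, and $e^\sharp\ge e$ entrywise.

(b) If $e^\sharp\ne e$, then $e^\sharp$ has smaller rank than $e$.

(c) If $e$ is a factor of an idempotent $e'$, meaning $e'=aeb$ with $a$ or $b$ possibly absent, then the rank of $e'$ is at most that of $e$.

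Since $e=e^{n+3}$, an optimal sequence for this product repeats an interior vertex. So for all $p,q$ there is $r$ with
$$
\max\{e(p,r),e(r,r),e(r,q)\}\le e(p,q).\tag{A.1}
$$

For (a), let $\Delta$ have entry $0$ at $(r,r)$ when $e(r,r)=0$, and $\infty$ elsewhere. Then $e^\sharp=e\Delta e$. Deleting a factor $\Delta$ cannot increase a product, so $e^\sharp\ge e$ and $e^\sharp e^\sharp=e\Delta e\Delta e\ge e^\sharp$. The reverse of the last inequality follows from $\Delta e\Delta\le\Delta$.

For (b), the classes of $e^\sharp$ are exactly the classes of $e$ that contain some $r$ with $e(r,r)=0$. Suppose that every class does. If $e(p,q)=0$, then (A.1) gives $e^\sharp(p,q)=0$. If $e(p,q)=1$, replace $r$ in (A.1) by such a vertex of its class, which gives $e^\sharp(p,q)\le1$. Hence $e^\sharp=e$.

For (c), choose $p$ in each class of $e'$. By (A.1), there is $r_p$ such that $(ae)(p,r_p)$, $e(r_p,r_p)$ and $(eb)(r_p,p)$ are finite. If $r_p\sim r_q$ for $e$, then $p\sim q$ for $e'$. Thus the classes of $e'$ inject into those of $e$.

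Every element of $\mathcal C$ has an expression in the generators in which $\sharp$ is applied only when $e^\sharp\ne e$. By (b) and (c), ranks strictly decrease outwards along nested applications of $\sharp$. So their nesting depth is at most $n$.

It follows that the existence of a witness is decidable in nondeterministic polynomial space. Guess a product from left to right. Each factor is a generator or the stabilization of a recursively guessed idempotent. The recursion has depth at most $n$ and stores one partial product per level. By Savitch's theorem, the problem is in PSPACE.

**Step 3: without a witness, the cost is bounded.** Let $w$ label a path of $\mathcal A$ from $s$ to $s'$. Say that $(s,a,s')$ *$B$-bounds* $w$ if $M_w(p,q)\le B\,a(p,q)$ for all $p,q$, where $B\ge1$. Generators $1$-bound their letters. If $a$ $B$-bounds $w$ and $b$ $B'$-bounds $w'$, then $ab$ $(B+B')$-bounds $ww'$.

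If an idempotent $e$ $B$-bounds each of $w_1,\dots,w_N$, then $e^\sharp$ $2B$-bounds their concatenation. For $N\ge2$, go to the vertex $r$ in the definition of $e^\sharp$ along $w_1$, loop there at zero weight, and leave along $w_N$. For $N=1$, the bound $B$ itself is kept, since $e^\sharp\ge e$.

Consider a composable sequence of elements of $\mathcal C$, each of which $B$-bounds a word. Call it *clean* if no consecutive subsequence has as its product an idempotent $e\ne e^\sharp$.

We use Simon's factorization theorem [Sim90a]. For every finite semigroup there is $D$ such that every nonempty sequence has a factorization tree of height at most $D$. In this tree, each internal node has two children, or has children whose products all equal one idempotent. By the preceding observations, the product of a clean sequence $FB$-bounds the concatenated word, where $F=2^D$.

Define the *level* of $a\in\mathcal C$ as the largest rank of an idempotent of $\mathcal C$ having $a$ as a factor, or $-1$ if there is none. We claim that there are constants $K_j$ with the following property. If all terms of the sequence have level at most $j$, then some element of $\mathcal C$ $K_jB$-bounds the concatenated word.

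For $j=-1$ the sequence is clean, so take $K_{-1}=F$. For $j\ge0$, repeatedly remove a shortest prefix that is not clean, until a clean or empty remainder is left. Each removed piece has the form $uv$, where $v$ has an idempotent product $e\ne e^\sharp$. Both $u$, and $v$ without its last term, are clean or empty.

Let $a$ be the product of $u$, omitted if $u$ is empty. Then $ae^\sharp$ $(2F+1)B$-bounds the word of the piece. The rank of $e$ is at most $j$, so (b) and (c) show that $ae^\sharp$ has level at most $j-1$. Apply the induction hypothesis to the sequence of pieces, and append the remainder. This proves the claim with $K_j=(2F+1)K_{j-1}+F$.

Thus every secret run is $K_n$-bounded by a triple from the initial state of $\mathcal A$ to an accepting state. If no such triple is a witness, every secret run has cost at most $K_n$.

**Step 4: a witness gives exposed runs.** Fix an expression for a witness with nesting depth at most $n$. Turn it into a word recursively. A generator becomes its letter, and a product becomes a concatenation. If the expression for $e$ has become $w$, then that for $e^\sharp$ becomes $w^N$, where
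$$
N=(n+1)^2\kappa|w|.\tag{A.2}
$$
We claim that a subexpression with matrix $a$ has two properties, for every sequence of finite weight from $p$ to $q$ along its word.

1. If $a(p,q)\ge1$, the weight is at least $1$.
2. If $a(p,q)=\infty$, the weight on some interval $I$ is at least $\sqrt{\kappa|I|}$.

For generators, the first is immediate and the second is vacuous. For products, both follow from $\max\{a(p,r),b(r,q)\}\ge(ab)(p,q)$.

For a stabilization, let $p=p_0,\dots,p_N=q$ be the vertices at the boundaries of the copies of $w$. Put $e_i=e(p_{i-1},p_i)$. If some $e_i$ is infinite, both properties follow by induction. So assume that all are finite.

Suppose that $n+1$ consecutive $e_i$ are zero. A vertex $r$ repeats among their endpoints, and idempotency gives $e(r,r)=0$. Consequently
$$
e^\sharp(p,q)\le\max_ie_i.
$$
If $e^\sharp(p,q)\ge1$, it follows that some $e_i$ equals $1$. This gives the first property. If $e^\sharp(p,q)=\infty$, every $n+1$ consecutive $e_i$ include a $1$. The weight along $w^N$ is then at least
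$$
\frac N{n+1}=(n+1)\kappa|w|=\sqrt{\kappa N|w|}.
$$
This gives the second property.

The word of the witness is therefore a $\kappa$-exposed secret run. By (A.2), a fixed expression of depth $j$ has length $O(\kappa^{d_j})$, where $d_0=0$ and $d_j=2d_{j-1}+1$. Hence $d_j=2^j-1$.

If we use $N=(n+1)\kappa$ in place of (A.2), the same induction gives weight at least $\kappa$ in the second property. The length is then $O(\kappa^n)$. In particular, a witness implies unbounded cost. With Step 3, the cost is unbounded exactly when a witness exists. This proves (i), (ii) and (iii). ∎

### A.2 Proof of Proposition 4.7

The powers of an $n\times n$ Boolean matrix are periodic from exponent $(n-1)^2+1$ onwards [Sch70]. So there is $P\ge1$ such that, for $\ell\ge n^2$, two states are joined by a path with $\ell$ transitions exactly when they are joined by one with $\ell+P$ transitions.

Let $\rho=(x_0\dots x_m,k)$ have cost greater than $5n^3$. Cut $\{0,\dots,m\}\setminus\{k\}$ into maximal intervals on which the run stays in one strongly connected component. There are at most $n+1$ of them. Call an interval *long* if it has more than $2n^2$ instants. Its *core* is what remains after deleting its first and last $n^2$ instants. At most $2n^2(n+1)+1\le5n^3$ instants lie outside the cores.

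Let $w_J$ be the part of the run on a long interval $J$. By strong connectivity, there is a word $z_J$ with prefix $w_J$ such that $z_Jw_J$ is a path. Replacing $z_J$ by a power, assume that $P$ divides $|z_J|$. Replace every $w_J$ by $z_J^Nw_J$. This gives a secret run $\rho_N$ of the same type and of length $O(N)$.

Suppose that $\rho_N$ has a decoy of cost less than $N$. For each long $J$, choose a copy of $z_J$ on which this decoy has cost zero. Call $0$, $k$, $m$ and all core instants *anchors*. Assign to each anchor $t$ an instant $\hat t$ of $\rho_N$. The anchors $0,k,m$ go to the first, marked and last instants. A core instant goes to the corresponding instant in the chosen copy.

The offset $\hat t-t$ is a multiple of $P$ and is nondecreasing in $t$. Between consecutive anchors $t<t'$, it can increase only if one of them lies in a core that does not contain the other. In that case $t'-t\ge n^2$. Hence the states of the decoy at $\hat t$ and $\hat t'$ are always joined by a path with $t'-t$ transitions.

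These paths form a decoy of $\rho$. It has cost zero on the cores and at most one at each other instant. Thus $\operatorname{cost}(\rho)\le5n^3$, a contradiction. ∎
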